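# A SHORT PROOF OF JIN'S THEOREM ON EMPIRICAL SMOOTHING PARAMETER SELECTION IN ADAPTIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

Jin (1992) showed that, in the symmetric location model and the linear model, a one-step estimate built on a linear spline fit to the score function remains adaptive when the number of knots is chosen from the data. We give a short proof that uses only part of his conditions. The error density is positive, with finite Fisher information, a locally Lipschitz score and tails that are not too light. The meshes have cells of comparable length and extend over a slowly growing interval, the approximation error decreases strictly with the number of knots, and the initial estimates are $\sqrt n$-consistent. Conditioning reduces the theorem to mean square consistency of the fitted score. One identity for the fit then leads both to this consistency and to a bound on the number of knots. Under corresponding conditions the proof extends to data-dependent knots.

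*Key words and phrases.* Adaptation, B-splines, conditioning, cross-validation, one-step estimate.

## 1. Introduction

Since the work of Stein (1956), Stone (1975) and Bickel (1982), it has been known that in the following models ignorance of the error density costs nothing asymptotically.

MODEL I (Symmetric location).
$$Y_i=\theta+e_i,$$
with independent errors having a common even density $f$.

MODEL II (Linear regression).
$$Y_i=\alpha+X_i^t\beta+e_i,$$
with independent errors having a common density $f$, and with iid bounded covariates $X_i\in\mathbb R^p$ independent of the errors. The object is to estimate $\beta$.

The classical constructions estimate the score $\phi=f'/f$ with a nonrandom amount of smoothing. Hsieh and Manski (1987) and Faraway (1992) studied data-based choices by simulation. Jin (1992) fitted $\phi$ by linear splines, using the criterion of Cox (1985), and proved adaptivity with a cross-validated number of knots. Chen and Bickel (2006) used the same type of fit in independent component analysis, but their theorem imposes conditions on the knot spacing, and they refer to Jin for the selection rule. We know of no other proof of Jin's theorem.

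Jin splits the cross-validation criterion into six terms and bounds them with the help of de Boor's (1976) work on spline projections. He obtains polynomial upper and lower bounds on the selected number of knots, and then controls the remainder of the one-step estimate uniformly between those bounds. The argument takes seventeen lemmas, several of them proved only in Jin (1990).

Three observations shorten it. First, the fitted score, including its number of knots, depends only on the errors, and in Model I only on their absolute values. After conditioning on these, mere consistency of the fit is enough. Second, the error of the fit is essentially the norm of one linear functional (Lemma 1). This replaces the six-term expansion and all bounds on inverse matrices. Third, that norm is bounded above by counting observations in intervals, and below by a single test function. The resulting proof has four lemmas. It quotes only Bernstein's inequality and two standard facts about the parametric model with $f$ known.

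The tools are not new. Conditioning as a substitute for sample splitting is developed by Forrester, Hooper, Peng and Schick (2003), following Schick (1987). Comparison of empirical and population norms is standard for spline estimates; see Huang (1998). The idea of stopping the first local minimizer by comparing the criterion at two values of $k$ is Jin's.

Sections 2 and 3 describe the estimate and the conditions. The theorems are stated in Section 4 and proved in Sections 5–7. There, as in Jin's proofs, the knots for each $k$ are nonrandom. Section 8 treats data-dependent knots.

## 2. Basic setup

Let $F$ be the error distribution, and write $Gg=\int g\,dG$ for any distribution $G$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(F)$, and put $I=\|\phi\|^2$. Round initial estimates of $\theta$, or of $(\alpha,\beta)$, to the grid of width $n^{-1/2}$. Let $\bar e_i$ be the resulting residuals and $F_n$ their empirical distribution.

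**2.1. Splines.** Fix $b_l<b_r$, with $b_l=-b_r$ in Model I. For each $k\ge1$ take knots $\xi_0<\dots<\xi_k=b_r$, where $\xi_0=0$ in Model I and $\xi_0=b_l$ in Model II. Let $S_k$ consist of the continuous functions that vanish at $\xi_0$, are linear between consecutive knots and are constant on $[\xi_k,\infty)$. To the left of $\xi_0$ they are extended as odd functions in Model I and by zero in Model II. The B-spline $B_j\in S_k$, $1\le j\le k$, equals 1 at $\xi_j$ and 0 at the other $\xi_i$. In Model I the points $-\xi_j$ also count as knots. A *cell* is an interval between consecutive knots.

Let $d_{ln},d_{rn}\to\infty$, with $d_{ln}=d_{rn}$ in Model I. Enlarge the $k$th mesh by appending cells as long as its longest cell, until $b_l-d_{ln}$ and $b_r+d_{rn}$ are reached or passed. The space built in the same way on the enlarged mesh is $S_{k,n}$.

For such a space $S$ and an empirical distribution $G$, the fit $\hat\phi=\hat\phi(S,G)$ minimizes $G(g^2+2g')$ over $g\in S$. Equivalently,
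$$G(\hat\phi g)=-Gg'\qquad\text{for all }g\in S.\tag{1}$$

**2.2. Selection of $k$.** Let $m=\lfloor\min(3\sqrt n,n/2)\rfloor$. Let $G_1$ and $G_2$ be the empirical distributions of the first $m$ and the last $n-m$ residuals, and put
$$\hat\phi_k=\hat\phi(S_k,G_1),\qquad L(k)=G_2(\hat\phi_k^2+2\hat\phi_k').$$
Then $\hat k_{\rm cv}$ is the least $k$ with $L(k)<L(k+1)$. Fitting on the last $m$ residuals and validating on the others gives $\hat k'_{\rm cv}$.

Call a rule $\hat k_n$ *eligible* if it is a measurable function of the residuals (of their absolute values in Model I) and
$$\min(\hat k_{\rm cv},\hat k'_{\rm cv})-1\le\hat k_n\le\max(\hat k_{\rm cv},\hat k'_{\rm cv})^2.\tag{2}$$
Jin's *stationary correction* rule is eligible. It satisfies (2) by construction. It is computed from empirical means of products of two splines and of derivatives of splines, and in Model I these functions are even. We need nothing else about it.

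**2.3. The estimates.** In Model I put $\tau=\theta$ and $W_i=\hat W_i=1$. In Model II put $\tau=\beta$, $W_i=X_i-EX$ and $\hat W_i=X_i-\bar X$. Let $V=EW_1W_1^t$ and $\hat V=n^{-1}\sum\hat W_i\hat W_i^t$. With $\bar\tau_n$ the rounded initial estimate,
$$\hat\phi=\hat\phi(S_{\hat k_n,n},F_n),\qquad\hat I=F_n\hat\phi^2,\qquad\hat\tau_n=\bar\tau_n-(n\hat I\hat V)^{-1}\sum_{i=1}^n\hat W_i\hat\phi(\bar e_i).\tag{3}$$
These are Jin's estimates (14) and (15). In degenerate cases (a singular matrix, no local minimizer, or $\hat k_n=0$), set the fit or correction concerned equal to zero. This will matter only on events of vanishing probability.

## 3. Assumptions

Let $\phi_S$ be the projection of $\phi$ on $S$ in $L^2(F)$. Write $\phi_k=\phi_{S_k}$ and $I_k=\|\phi_k\|^2$, so that $\|\phi-\phi_k\|^2=I-I_k$. The conditions are as follows, with Jin's corresponding conditions in brackets.

(C-1) $f$ is positive and absolutely continuous, $I<\infty$, and $\phi$ is Lipschitz on bounded intervals. [A-1, A-3, A-4]

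(C-2) $V$ is nonsingular, and the initial estimates are $\sqrt n$-consistent. [A-2, A-8]

(C-3) The cells of the $k$th mesh have lengths in $[c_1/k,c_2/k]$, for constants $c_1,c_2>0$. [A-5]

(C-4) $I_k$ is strictly increasing in $k$. [A-6]

(C-5) For some $\gamma,c>0$, $f(x)\ge c\exp(-|x|^\gamma)$ for all $x$, and $d_{ln},d_{rn}=O((\log\log n)^{1/\gamma})$. [A-10, A-11]

REMARKS. (i) Jin's (A-7), (A-9) and (A-12) are not needed.

(ii) His (A-6) says that a quantity $\operatorname{Bias}(k,\phi)$ decreases. In his Section 5.2 and Theorem 3 this quantity is a constant minus $I_k$ and the decrease is strict, which is (C-4). If the bias is instead measured on $(b_l,b_r)$ alone, as in his (7), then (C-4) still follows for nested knots, the case in which he verifies (A-6). Indeed, then $I_{k+1}-I_k=\|\phi_{k+1}-\phi_k\|^2$.

(iii) Section 2 makes two conventions explicit. Integrals extend over the whole line, as in Jin's Section 3. The last appended cell is not shortened, so the enlarged mesh also obeys (C-3), as his Section 11 requires.

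By (C-1), $\int|f'|\le\sqrt I$. Hence $f$ is bounded and vanishes at infinity, and $F\phi=0$. Integration by parts gives
$$Fg'=-\langle\phi,g\rangle=-\langle\phi_S,g\rangle,\qquad g\in S.\tag{4}$$

Below, $c$ and $C$ are positive constants that do not depend on $n$, $k$ or the positions of the knots. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and "whp" for "with probability tending to one."

## 4. Main theorems

THEOREM 1. *Under* (C-1)–(C-5), *for every eligible rule $\hat k_n$ and in both models,*
$$\sqrt n(\hat\tau_n-\tau)=-(IV)^{-1}n^{-1/2}\sum_{i=1}^nW_i\phi(e_i)+o_P(1).\tag{5}$$
*In particular,*
$$\sqrt n(\hat\theta_n-\theta)\to_LN(0,I^{-1}),\qquad\sqrt n(\hat\beta_n-\beta)\to_LN\big(0,(I\operatorname{Var}X)^{-1}\big).$$

We begin with Le Cam's discretization argument, as used by Bickel (1982) and Jin. Let $\vartheta$ denote $\theta$ or $(\alpha,\beta)$. Let $\vartheta_n=\vartheta+O(n^{-1/2})$ be nonrandom, with component $\tau_n$ and residuals $e_i(\vartheta_n)$. When $f$ is known, the model is a regular parametric model, and two facts hold [Bickel, Klaassen, Ritov and Wellner (1993), Section 2.1]. The laws of the sample under $\vartheta_n$ and $\vartheta$ are mutually contiguous. Also, under $\vartheta$,
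$$n^{-1/2}\sum_iW_i\{\phi(e_i(\vartheta_n))-\phi(e_i)\}=IV\sqrt n(\tau_n-\tau)+o_P(1).\tag{6}$$

Suppose we know that, when $\hat k_n$, $\hat\phi$ and $\hat I$ are computed from the true errors,
$$n^{-1/2}\sum_i\big\{(\hat I\hat V)^{-1}\hat W_i\hat\phi(e_i)-(IV)^{-1}W_i\phi(e_i)\big\}=o_P(1).\tag{7}$$
Under $\vartheta_n$ the $e_i(\vartheta_n)$ are the true errors, so (7) holds with everything computed from them. By contiguity the same statement holds under $\vartheta$. Together with (6), it gives (5) for the estimate started at $\vartheta_n$. Outside an event of arbitrarily small probability, the rounded initial estimate is one of a bounded number of grid points within $O(n^{-1/2})$ of $\vartheta$. Hence (5) holds for $\hat\tau_n$.

It remains to prove (7). *From now on the residuals are replaced by the true errors.* All we need about the selection rule is the following.

THEOREM 2 (Bounds on $\hat k_n$). *Under* (C-1)–(C-5), *every eligible rule computed from the true errors satisfies $\hat k_n\to_P\infty$ and, for each $\varepsilon>0$, $P(\hat k_n\le n^{1/4+\varepsilon})\to1$.*

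REMARK. Expansion (5) also gives the strengthening to local alternatives noted in Jin's Section 8. Let $\sqrt n(\vartheta_n-\vartheta)$ converge, and let $\sqrt n(f_n^{1/2}-f^{1/2})$ converge in $L^2$, with $f_n$ even in Model I. Local asymptotic normality holds along such sequences [Begun, Hall, Huang and Wellner (1983)]. The score for $f$ is a function of $e_1$, even in Model I, so it is uncorrelated with $W_1\phi(e_1)$. By Le Cam's third lemma, $\sqrt n(\hat\tau_n-\tau_n)\to_LN(0,(IV)^{-1})$ under $(\vartheta_n,f_n)$.

## 5. The error of the spline fit

For a spline space $S$ and an empirical distribution $G$, define
$$Q(S,G)=\sup_{g\in S,\,\|g\|\le1}|(G-F)g^2|,\qquad R(S,G)=\sup_{g\in S,\,\|g\|\le1}|(G-F)g'|.$$

LEMMA 1. *If $Q\le1/2$, then* (1) *has a unique solution $\hat\phi$, and*
$$\big|\,\|\hat\phi-\phi_S\|-R\,\big|\le Q\|\hat\phi\|,\qquad\|\hat\phi\|\le2(\sqrt I+R).$$

PROOF. We have $Gg^2\ge\|g\|^2/2$ on $S$, so the solution exists and is unique. Subtracting (4) from (1) gives
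$$\langle\hat\phi-\phi_S,g\rangle+(G-F)g'=-(G-F)(\hat\phi g),\qquad g\in S.\tag{8}$$
As linear functionals of $g$, the two terms on the left have norms $\|\hat\phi-\phi_S\|$ and $R$. The right side has norm at most $Q\|\hat\phi\|$, because a symmetric bilinear form has the same norm as its quadratic form. This proves the first inequality. It implies $\|\hat\phi\|\le\sqrt I+R+\|\hat\phi\|/2$, which is the second. □

LEMMA 2. *Let $G$ be the empirical distribution of $N$ specified errors, where $\sqrt n\le N\le n$, and fix $\kappa<1/3$. Then whp, simultaneously for all $k\le N^\kappa$ and for $S=S_k$ or $S_{k,n}$,*
$$Q\lesssim k/\sqrt N,\qquad R\lesssim k^{3/2}/\sqrt N.$$
*Consequently $Q\le1/2$, $\|\hat\phi\|\le C$ and $\|\hat\phi-\phi_S\|\lesssim k^{3/2}/\sqrt N$ for all these spaces.*

PROOF. For an interval $U$, Bernstein's inequality says that $|G(U)-F(U)|$ exceeds $\sqrt{2tF(U)/N}+t/N$ with probability at most $2e^{-t}$. Apply it with $t=3\log n$ to the at most $(N+1)^2$ intervals whose endpoints are among the quantiles $F^{-1}(i/N)$, $0\le i\le N$. Any other interval lies between two of these (the inner one possibly empty) whose probabilities differ by at most $2/N$. Thus whp
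$$|G(U)-F(U)|\lesssim\sqrt{F(U)/N}+1/N\qquad\text{for all intervals }U.\tag{9}$$

The rest of the proof is deterministic. By (C-3) and (C-5), the number of knots is $\lesssim k$, and $1/f\lesssim1$ between the extreme knots. Let $a_j$ be the values of $g\in S$ at the knots. On a cell of length $h$ with end values $a$ and $b$, the Lebesgue integral of $g^2$ is $h(a^2+ab+b^2)/3\ge h(a^2+b^2)/6$. Therefore
$$\sum a_j^2\lesssim k\|g\|^2,\qquad\sum|a_j|\lesssim k\|g\|,\tag{10}$$
the second by the Cauchy–Schwarz inequality.

The total variation of $g^2$ is at most $2\sum a_j^2$. Integration by parts, (9) for half-lines and (10) give
$$|(G-F)g^2|\lesssim k\|g\|^2/\sqrt N.$$
Each cell $U$ has $F(U)\le C/k$, so $|G(U)-F(U)|\lesssim(kN)^{-1/2}$. On that cell $g'$ is a constant of size at most $Ck(|a|+|b|)$, and outside the cells $g'=0$. Hence
$$|(G-F)g'|\lesssim k(kN)^{-1/2}\sum|a_j|\lesssim k^{3/2}\|g\|/\sqrt N.$$
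Since $\kappa<1/3$, both $Q$ and $R$ tend to zero uniformly, and Lemma 1 gives the last assertion. □

## 6. Asymptotics of $\hat k_{\rm cv}$

To show that $L$ turns upward, we need a lower bound on the estimation error and an upper bound on what can be gained by adding knots.

LEMMA 3. *If $K=K_n\to\infty$ is nonrandom, then whp $R(S_K,G_1)^2\ge cK^3/m$.*

PROOF. Put $v=(B_1',\dots,B_{K-1}')^t$ and $\delta=(G_1-F)v$, and take the test function $g=\sum_{j<K}\delta_jB_j$. Then $(G_1-F)g'=|\delta|^2$. Since $\sum|B_j|\le1$,
$$\|g\|^2\le\sum_{j<K}\delta_j^2F|B_j|\le C|\delta|^2/K.$$
Thus $R\ge c\sqrt K|\delta|$, and it suffices to show that $|\delta|^2\ge cK^2/m$ whp.

We have $|v|\le CK$ everywhere and $|v|\ge cK$ on $(b_l,b_r)$. For each $x$, the product $v(x)^tv(y)$ vanishes unless $y$ is in one of at most six cells. So $T=v(e_1)^tv(e_2)$ is bounded by $CK^2$ and is nonzero with probability at most $C/K$. This gives $|Fv|^2=ET\le CK$ and $ET^2\le CK^3$. In particular,
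$$E|\delta|^2=(F|v|^2-|Fv|^2)/m\ge cK^2/m.$$

Let $Z_i=v(e_i)-Fv$. The summands of
$$m^2|\delta|^2=\sum_i|Z_i|^2+2\sum_{i<j}Z_i^tZ_j$$
are uncorrelated. Also $E(Z_1^tZ_2)^2\le ET^2$, since $Z_1^tZ_2$ is obtained by centering $T$ in each variable in turn. Hence $m^4\operatorname{Var}|\delta|^2\le C(mK^4+m^2K^3)$, so
$$\operatorname{Var}|\delta|^2\big/(E|\delta|^2)^2\le C(1/m+1/K)\to0.$$
Chebyshev's inequality completes the proof. □

LEMMA 4. *For all $J$ and $K$, $I_K-I_J\le C/J$.*

PROOF. Let $H$ be the subspace of $L^2(F)$ of functions that are constant on $(b_r,\infty)$ and are odd (Model I) or zero on $(-\infty,b_l)$ (Model II). The projection $\phi_H$ of $\phi$ on $H$ equals $\phi$ on $(b_l,b_r)$. As $H$ contains every $S_k$,
$$I_K-I_J\le\|\phi_H\|^2-I_J=\min_{g\in S_J}\|\phi_H-g\|^2.$$
Choose $g\in S_J$ equal to $\phi$ at $\xi_1,\dots,\xi_{J-1}$ and to $\phi_H$ on $(b_r,\infty)$. Then $g=\phi_H$ outside $[b_l,b_r]$. The difference $g-\phi_H$ is bounded on the cells adjacent to $\xi_0$, $b_l$ or $b_r$, which have total probability at most $C/J$. On the other cells it is at most $C/J$ in size, by the Lipschitz condition. □

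PROOF OF THEOREM 2. Fix $\kappa\in(1/4,1/3)$, and apply Lemma 2 to $G_1$ and $G_2$. By (4), $F(g^2+2g')=\|g-\phi_k\|^2-I_k$ for $g\in S_k$. Therefore whp, for all $k\le m^\kappa$,
$$L(k)=-I_k+\|\hat\phi_k-\phi_k\|^2+\eta_k,\tag{11}$$
where, since $n-m\ge cm^2$,
$$|\eta_k|\le Q(S_k,G_2)\|\hat\phi_k\|^2+2R(S_k,G_2)\|\hat\phi_k\|\lesssim k^{3/2}/m.$$
In particular,
$$|L(k)+I_k|\lesssim k^3/m.\tag{12}$$

For fixed $k$, (12) and (C-4) give $L(1)>\dots>L(k+1)$ whp. Hence $\hat k_{\rm cv}\to_P\infty$.

For the upper bound, take $J=\lfloor m^{1/4}\rfloor$ and $K=\lfloor m^\kappa\rfloor$. By Lemmas 1–3, whp
$$\|\hat\phi_K-\phi_K\|\ge R(S_K,G_1)-CQ(S_K,G_1)\ge cK^{3/2}/\sqrt m.$$
Use (11) at $K$, (12) at $J$ and Lemma 4 to get
$$L(K)-L(J)\ge cK^3/m-C/J-C(\log n)^CJ^3/m.$$
The first term has order $m^{3\kappa-1}$, and the other two are $\lesssim m^{-1/4}$. So whp $L(K)>L(J)$. Then $L$ increases at some step before $K$, which means $\hat k_{\rm cv}<K$.

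Both conclusions apply to $\hat k'_{\rm cv}$, which has the same distribution. By (2), $\hat k_n\to_P\infty$ and $\hat k_n\le K^2\le(9n)^\kappa$ whp. Finally, $\kappa$ can be taken as close to $1/4$ as we wish. □

REMARK. Jin's auxiliary Theorem 2 has a polynomial lower bound and the upper bound $n^{1/7+\varepsilon}$. Neither is needed for Theorem 1. The lower bound follows from (12) under his (A-7), that is, $I_{k+1}-I_k\ge ck^{-\alpha_L}$. For then $L$ decreases whp up to $m^b$ for any $b<1/(\alpha_L+3)$.

His upper bound rests on an approximation rate $k^{-4}$ (his Lemma 1). Whenever Lemma 4 holds with $J^{-4}$ in place of $J^{-1}$, the proof above with $J=\lfloor m^{1/7}\rfloor$ and $\kappa>1/7$ gives that bound. We do not claim the exponent $1/7$ otherwise. The rate $k^{-4}$ can fail for these splines: in Model II they vanish at $b_l$, so if $\phi(b_l)\ne0$, the first cell alone contributes a squared error of at least $c/k$ for large $k$.

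## 7. Adaptiveness of the estimates

We now prove (7), and with it Theorem 1. Write $\|g\|_n^2=F_ng^2$.

*Step 1: the fitted score is consistent.* We claim that
$$\|\hat\phi-\phi\|_n\to_P0.\tag{13}$$
Let $S=S_{\hat k_n,n}$. By Theorem 2, $\hat k_n\le n^{0.3}$ whp. Lemma 2, with $G=F_n$, then shows that $\|\hat\phi-\phi_S\|\to_P0$ and that whp $\|g\|_n\le2\|g\|$ for all $g\in S$.

Given $\varepsilon>0$, choose a continuous $\psi$ of compact support, odd in Model I, with $\|\psi-\phi\|<\varepsilon$. For large $n$ the enlarged mesh covers this support, so some $s\in S$ interpolates $\psi$ at all the knots. Since $\hat k_n\to_P\infty$, we have $\sup|s-\psi|\to_P0$. Thus both $\|s-\phi\|$ and, by the law of large numbers, $\|s-\phi\|_n$ are at most $\varepsilon+o_P(1)$. Projection on $S$ gives $\|\phi_S-s\|\le\|\phi-s\|$. Therefore whp
$$\|\hat\phi-\phi\|_n\le2\|\hat\phi-\phi_S\|+2\|\phi_S-s\|+\|s-\phi\|_n\le3\varepsilon+o_P(1),$$
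which proves (13).

*Step 2: conditioning.* Put $u=\hat\phi-\phi$ and $\Delta=n^{-1/2}\sum\hat W_iu(e_i)$. Let $\mathcal E$ be the $\sigma$-field generated by the $|e_i|$ in Model I and by the $e_i$ in Model II. By (1) and eligibility, the function $u$ is $\mathcal E$-measurable.

In Model I, $u$ is odd, so $u(e_i)=\operatorname{sgn}(e_i)u(|e_i|)$. Given $\mathcal E$, the signs are independent and symmetric. Hence $E(\Delta^2\mid\mathcal E)=\|u\|_n^2$.

In Model II, $\Delta=n^{-1/2}\sum W_i\{u(e_i)-F_nu\}$. The $W_i$ are iid, centered and independent of $\mathcal E$. Hence $E(|\Delta|^2\mid\mathcal E)\le\operatorname{tr}(V)\|u\|_n^2$.

In either case, (13) gives, for every $\eta>0$,
$$P(|\Delta|>\eta)\le E\min(1,C\|u\|_n^2/\eta^2)\to0.$$
Next, $n^{-1/2}\sum(\hat W_i-W_i)\phi(e_i)$ is zero in Model I and equals $(EX-\bar X)n^{-1/2}\sum\phi(e_i)=o_P(1)$ in Model II. Consequently,
$$n^{-1/2}\sum\hat W_i\hat\phi(e_i)=n^{-1/2}\sum W_i\phi(e_i)+o_P(1)=O_P(1).$$
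Finally, $\hat V\to_PV$, and $\hat I=\|\hat\phi\|_n^2\to_PI>0$ by (13). This proves (7). □

## 8. Data-dependent knots

In practice Jin takes $b_l$ and $b_r$ to be sample quantiles and places the knots by rules that depend on $F_n$. One further argument covers knots of this kind. Observations may now fall on knots, so we let $g'$ denote the one-sided derivative in the direction away from the origin. It is still even when $g$ is odd.

THEOREM 3. *Let $b_l$, $b_r$ and the meshes be measurable symmetric functions of the residuals (of their absolute values in Model I). Assume* (C-1), (C-2) *and* (C-5). *Suppose that, when the knots are computed from the true errors:*

(i) *$b_l$ and $b_r$ converge in probability to distinct finite constants;*

(ii) *whp,* (C-3) *holds for all $k\le n^{1/3}$;*

(iii) *for each $k$, $\lim_{\eta\downarrow0}\limsup_nP(I_{k+1}-I_k\le\eta)=0$.*

*Then the conclusions of Theorems 1 and 2 hold.*

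PROOF. Lemmas 1 and 4 are deterministic, and Lemma 2 is a deterministic consequence of (9), so all three apply to the random meshes. Condition (iii) takes the place of (C-4). The reduction in Section 4 is unchanged, and so is Section 7, since the meshes are $\mathcal E$-measurable. Only Lemma 3 needs attention, and only for $K\le m^{1/3}$.

Draw $m$ indices from $\{1,\dots,n\}$ uniformly with replacement, independently of the data. Let $G^*$ be the empirical distribution of the corresponding errors. Given the data, the mesh is fixed and $G^*$ comes from an iid sample from $F_n$. The moment calculation in Lemma 3 used only that each cell has mass at most $C/K$ and that $(b_l,b_r)$ has mass at least $c$. By (9), $F_n$ has both properties whp. Hence $|(G^*-F_n)v|^2\ge cK^2/m$ whp.

The indices are distinct with probability $\prod_{i<m}(1-i/n)\to e^{-9/2}>0$, so this bound also holds whp conditionally on their being distinct. Under that condition, by symmetry, $(\text{mesh},F_n,G^*)$ has the same law as $(\text{mesh},F_n,G_1)$. Thus $\delta=(G_1-F_n)v$ satisfies $|\delta|^2\ge cK^2/m$ whp. The test function $\sum_{j<K}\delta_jB_j$ now gives
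$$R(S_K,G_1)+R(S_K,F_n)\ge c\sqrt K|\delta|\ge cK^{3/2}/\sqrt m.$$
By Lemma 2, $R(S_K,F_n)\lesssim K^{3/2}/\sqrt n$, which is negligible. So the conclusion of Lemma 3 holds. □
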